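# TUNING M-TYPE REGRESSION SPLINES BY SQUARED RESIDUALS: A CRITICAL TAIL INDEX

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $Y_i=g(t_i)+e_i$, where the design is nearly uniform on $[0,1]$, $g\in C^k$ with $g^{(k)}\not\equiv0$, and the errors are i.i.d. and symmetric with $P(|e_i|>x)\sim c_ex^{-\alpha}$, $0<\alpha<2$. We estimate $g$ by an M-type spline of order $k$ on $K\le n^\nu$ equal cells, $1/(2k+1)<\nu<1/2$, using an even convex loss with a bounded, regular score. We ask whether $K$ can be chosen by a criterion that increases with the residual sum of squares and with $K$. Some such criterion attains the optimal rate if and only if $\alpha>(2k+1)/(k+1)$. For $1<\alpha\le(2k+1)/(k+1)$ the best attainable average squared error has exact order $(\log n/n)^{2-2/\alpha}$, and for $\alpha\le1$ no such criterion is consistent. For $1<\alpha<2$, generalized cross-validation gives a slower rate, one that least squares already attains. We also show that the free-knot algorithm of Gao and Shi (1997) is not uniformly consistent in their Cauchy simulation model.

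*Key words and phrases:* Generalized cross-validation, heavy tails, knot selection, M-estimation, regression spline, semiparametric regression model.

## 1. Introduction

This paper concerns the model
$$Y_i=g(t_i)+e_i,\qquad i=1,\ldots,n, \tag{1}$$
in which $0\le t_1\le\cdots\le t_n\le1$ are nonrandom, $g$ is smooth, and the $e_i$ are i.i.d., possibly with infinite variance.

An M-type spline with a bounded score attains the optimal rate however heavy the tails are, provided the number of knots has the right order (see Shi and Li (1995)). Gao and Shi (1997) studied limit distributions of such estimates for a nonrandom dimension $q$. In their computations the knots minimize the generalized cross-validation (GCV) score of Craven and Wahba (1979),
$$S=n^{-1}RSS\,(1-q/n)^{-2}, \tag{2}$$
where $RSS$ is the ordinary residual sum of squares of the M-fit (their equation (23)). They apply this score to Cauchy errors. The fit is thus robust, while the score that judges it is quadratic.

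How heavy can the tails be before squared residuals cease to be able to tune a robust fit? Infinite variance is not an obvious obstacle, since $\sum e_i^2$ cancels from the difference of two residual sums of squares.

For linear estimates and errors with enough moments, $C_p$ and GCV are asymptotically optimal (Li (1987)). Leung, Marriott and Wu (1993) found by simulation that squared-error cross-validation tunes M-smoothers badly in the presence of outliers. Robust criteria were proposed by Ronchetti and Staudte (1994) and Cantoni and Ronchetti (2001), and Leung (2005) proved the optimality of robust cross-validation over bandwidths of order $n^{-1/5}$. Bellec and Shen (2022) and Bellec and Koriyama (2023) tune M-estimates in Gaussian linear models whose dimension is proportional to $n$. Han and Wellner (2019) found moment thresholds for the least squares (LS) estimate itself. To our knowledge, what squared residuals can achieve for a robust nonparametric fit has not been determined.

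We answer the question for equally spaced knots, a nearly uniform design, $g\in C^k$ with $g^{(k)}\not\equiv0$, and symmetric errors with power tails. For splines of order $k$, the boundary is the tail index
$$\alpha^*=\frac{2k+1}{k+1},$$
which is $5/3$ for linear splines and $9/5$ for cubic splines. Above $\alpha^*$, a corrected $C_p$ is asymptotically optimal even when the variance is infinite. At or below $\alpha^*$, every nondecreasing penalty fails, including one chosen with knowledge of the data and of $g$.

Section 2.1 treats general criteria and Section 2.2 treats the score (2). Section 3 deals with estimation of the penalty and with stepwise knot placement in the semiparametric model. The Appendix contains the assumptions and the proofs.

## 2. Main Results

### 2.1. Criteria based on the residual sum of squares

Fix $k\ge1$ and $\nu\in(1/(2k+1),1/2)$. For $1\le K\le n^\nu$, let $\mathcal S_K$ be the space of splines of degree $k-1$ with simple knots $j/K$, $1\le j<K$. Its dimension is $q=K+k-1$. Let $\hat g_K$ minimize $\sum\rho(Y_i-s(t_i))$ over $s\in\mathcal S_K$, and put
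$$RSS(K)=\sum_{i=1}^n(Y_i-\hat g_K(t_i))^2,\qquad ASE(K)=\frac1n\sum_{i=1}^n(\hat g_K(t_i)-g(t_i))^2 .$$
The loss $\rho$ is even and convex with bounded score $\psi$, and $E\psi(e_1+x)=Ax+O(x^2)$ (Assumption A.2). Define
$$v=\frac{E\psi(e_1)^2}{A^2},\qquad \kappa=\frac{E[e_1\psi(e_1)]}{A},\qquad c_g=\frac{|B_{2k}|}{(2k)!}\int_0^1g^{(k)}(t)^2dt,$$
where $B_{2k}$ is the Bernoulli number and $\kappa$ is used only when $E|e_1|<\infty$. We write $X_n\asymp_pY_n$ if $X_n/Y_n$ and $Y_n/X_n$ are both $O_p(1)$. By Lemmas A.1 and A.2, whatever the tails,
$$\min_KASE(K)\asymp_pn^{-2k/(2k+1)}. \tag{3}$$

Suppose that $\hat K$ minimizes $\Phi(RSS(K),K)$, where $\Phi$ is strictly increasing in its first argument, is nondecreasing in its second, and may depend on the data in any way. Then $\hat K$ belongs to the set of record lows
$$\mathcal R_n=\{K\le n^\nu:\ RSS(K)\le RSS(K')\text{ for all }K'\le K\}.$$
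This covers $C_p$, GCV and the least squares forms of AIC and BIC, with any nonnegative multiplier of the penalty. One such rule is
$$\hat K_C\in\arg\min_K\{RSS(K)+2\hat\kappa q\},\qquad \hat\kappa\ge0,\quad\hat\kappa\to_p\kappa. \tag{4}$$
A suitable $\hat\kappa$ is given in Section 3.1.

**Theorem 2.1.** *Suppose that Assumptions* A.1 *and* A.2 *hold.*

(i) *If $P(|e_1|>x)=O(x^{-\alpha})$ for some $\alpha>\alpha^*$, then $ASE(\hat K_C)/\min_KASE(K)\to_p1$.*

(ii) *If Assumption* A.3 *holds with $1<\alpha\le\alpha^*$, then*
$$\min_{K\in\mathcal R_n}ASE(K)\ \asymp_p\ ASE(\hat K_C)\ \asymp_p\ \Big(\frac{\log n}{n}\Big)^{2-2/\alpha}. \tag{5}$$

(iii) *If Assumption* A.3 *holds with $\alpha\le1$, then $\max\mathcal R_n=O_p(1)$ and $1/\min_{K\in\mathcal R_n}ASE(K)=O_p(1)$.*

**Remark 2.1.** (i) At $\alpha=\alpha^*$, the rate (5) exceeds (3) by the factor $(\log n)^{2k/(2k+1)}$. The critical index therefore belongs to the side of failure.

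(ii) The obstruction is the cross product of the errors with the bias of the fit. The bias oscillates with period $1/K$, and for some $K$ its signs are correlated with those of the $\log n$ largest errors. This produces a record low of $RSS$ that the accurate fits cannot match. A similar logarithm appears for stable random Fourier series (Marcus and Pisier (1984)) and for the maximal periodogram (Mikosch, Resnick and Samorodnitsky (2000)).

(iii) The form of (4) is not new. It is a covariance penalty in the sense of Efron (2004), and it agrees to first order with the criterion of Bellec and Shen (2022). The theorem determines when it is optimal, and shows that for $\alpha>1$ no other penalty has a better rate.

(iv) The lower bounds concern criteria that compare all $K$ from $1$ upward through $RSS(K)$. They do not cover leave-out or robust criteria.

### 2.2. Generalized cross-validation

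Let $\hat K_S$ minimize (2) over $1\le K\le n^\nu$. Since $\hat K_S\in\mathcal R_n$, Theorem 2.1(iii) shows that it gives an inconsistent estimate when $\alpha\le1$. The next result treats lighter tails. Put $\omega=2k/(2k+1)$.

**Theorem 2.2.** *Suppose that Assumptions* A.1 *and* A.2 *hold.*

(i) *If $Ee_1^2<\infty$, then $\lambda=1+2(Ee_1^2-\kappa)/v$ is positive, and*
$$\frac{ASE(\hat K_S)}{\min_KASE(K)}\to_p\frac{\lambda^{\omega}+2k\lambda^{\omega-1}}{2k+1}. \tag{6}$$
*The limit equals one if and only if $E[e_1\psi(e_1)]=A\,Ee_1^2$.*

(ii) *If Assumption* A.3 *holds with $1<\alpha<2$, then*
$$n^{(2-2/\alpha)\omega}ASE(\hat K_S)\to_Dc_g^{1-\omega}(G/k)^{\omega}, \tag{7}$$
*where $G$ is positive stable with $Ee^{-sG}=\exp\{-c_e\Gamma(1-\alpha/2)s^{\alpha/2}\}$. The LS spline with a nonrandom $K\asymp n^{(2-2/\alpha)/(2k+1)}$ has average squared error $O_p(n^{-(2-2/\alpha)\omega})$.*

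**Remark 2.2.** (i) For normal errors the condition after (6) is Stein's identity, so GCV is then optimal for every admissible $\psi$.

(ii) The limit in (7) does not involve $\rho$. Under the conditions of part (ii), tuning by (2) gives up the whole improvement in rate that M-estimation offers.

(iii) For cubic splines and $\alpha=3/2$, the best $K$ gives $n^{-8/9}$, the best penalty gives $(\log n/n)^{2/3}$, and GCV gives $n^{-16/27}$.

## 3. Computational Aspects

### 3.1. Estimating the penalty

Let $\hat e_i$ be the residuals of the pilot fit with $K=[n^{1/(2k+1)}]$, and let $h=1/\log n$. Take
$$\hat\kappa=\frac{2h\sum_i\hat e_i\psi(\hat e_i)}{\sum_i\{\psi(\hat e_i+h)-\psi(\hat e_i-h)\}}, \tag{8}$$
with $\hat\kappa=0$ if the denominator vanishes. Under Assumptions A.1 and A.2 and $E|e_1|<\infty$, we have $\hat\kappa\to_p\kappa$ (Section A.3.3).

### 3.2. Stepwise placement of knots

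Gao and Shi (1997, Section 3.1) work with free knots in the model
$$Y_i=x_i^\tau\beta_0+g(t_i)+e_i,\qquad x_i\in R^p, \tag{9}$$
with $p$ fixed. Their first knot minimizes (2) among M-fits with one knot. Further knots are inserted while the score falls, and a deletion stage follows.

We read $q$ in their score as $m+k$ when there are $m$ knots, and we read their deletion rule as never raising the score. The final score is then at most that of the M-fit with the single knot $1/2$. This is the only property of the algorithm that we use.

**Theorem 3.1.** *In model* (9), *suppose that Assumptions* A.2, A.3 *and* A.4 *hold with $\alpha\le1$. Let $(\hat\beta,\hat g)$ be any estimate in which $\hat g$ is a spline of order $k$ with $\hat m<n-k$ arbitrarily placed knots. Suppose that its score* (2) *is at most that of the M-fit with the single knot $1/2$. Put $d_n=\|\hat\beta-\beta_0\|+\sup_t|\hat g(t)-g(t)|$. Then $\hat m\,I(d_n\le M)=O_p(1)$ for every $M$, and*
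$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P(d_n\le\delta)=0 .$$

**Remark 3.1.** Their Cauchy simulation uses Huber's $\psi$, $g(t)=2\cos(3\pi t)$, and independent normal $x_i$ and uniform $t_i$. It satisfies these assumptions for almost every design. This does not contradict their theorems, in which $q$ is nonrandom. Theorem 3.1 concerns the pair $(\hat\beta,\hat g)$ in the uniform norm, and makes no claim about $\hat\beta$ alone.

## A. Appendix

### A.1. Assumptions

**Assumption A.1.** (i) $g\in C^k[0,1]$ and $g^{(k)}\not\equiv0$.

(ii) $D_n=\sup_{0\le t\le1}|n^{-1}\#\{i:t_i\le t\}-t|=o(n^{-\nu})$.

**Assumption A.2.** (i) $\rho$ is even and convex, and $\psi$ is a bounded odd function with $\psi(u)\in\partial\rho(u)$.

(ii) $e_1$ is symmetric and $E\psi(e_1)^2>0$.

(iii) As $x\to0$, $E\psi(e_1+x)=Ax+O(x^2)$ with $A>0$, and $E[\psi(e_1+x)-\psi(e_1)]^2=O(|x|)$.

**Assumption A.3.** $x^\alpha P(|e_1|>x)\to c_e\in(0,\infty)$ as $x\to\infty$, where $0<\alpha<2$.

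**Assumption A.4.** (i) $g$ is continuous and is not a piecewise polynomial of degree less than $k$ with finitely many pieces.

(ii) Let $\tilde x_i$ consist of $x_i$ and the values at $t_i$ of the B-splines of $\mathcal S_2$. Then $\sum\|\tilde x_i\|^2=O(n)$, and for some $c>0$, $\sum|\tilde x_i^\tau\theta|\ge cn\|\theta\|$ for all $\theta$ and all large $n$.

Assumption A.1(ii) holds for equally spaced points and for almost every i.i.d. uniform design. Assumption A.2 holds for Huber's loss and the absolute loss if $e_1$ has a symmetric, positive, Lipschitz density. Since $\psi$ is bounded, the two bounds in A.2(iii) extend to all $x$.

### A.2. Lemmas

Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $K$. Put $\langle u,w\rangle=n^{-1}\sum u_iw_i$ and $\|u\|_n^2=\langle u,u\rangle$, identifying a function with its values at the design points. The supremum norm on $[0,1]$ is $\|\cdot\|_\infty$.

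Let $z_1,\ldots,z_q$ be the B-splines of $\mathcal S_K$, normalized to sum to one, and let $Z=(z_j(t_i))$. Let $P_Ku\in\mathcal S_K$ be the LS fit to $u$, with hat matrix $(p_{ij})$. Define
$$b_K=P_Kg-g,\qquad f_K=K^kb_K,\qquad \Psi=(\psi(e_i))_{i\le n},\qquad L_K=K^{-2k}+K/n,$$
$$V_n=\|e\|_n^2,\qquad \Delta_K=n^{-1}RSS(K)-V_n=ASE(K)-2\langle e,\hat g_K-g\rangle .$$
Let $\mathcal B$ be the 1-periodic extension of the Bernoulli polynomial of degree $k$, and put $\phi_K(t)=g^{(k)}(t)\mathcal B(Kt)/k!$, taken left continuous at $t=1$. We use Koksma's inequality, which says that $|\langle f,1\rangle-\int_0^1f|$ is at most $D_n$ times the total variation of $f$.

The first lemma collects standard facts; see Barrow and Smith (1978) and Zhou, Shen and Wolfe (1998).

**Lemma A.1.** *Under Assumption* A.1, *the following hold uniformly in $K\le n^\nu$.*

(i) *If $s=\sum\gamma_jz_j$, then $\|s\|_\infty\asymp\max|\gamma_j|$ and $\|s\|_n^2\asymp K^{-1}\sum\gamma_j^2$. For some $\vartheta<1$, the $(j,l)$ entry of $(Z^\tau Z)^{-1}$ is bounded by $C(K/n)\vartheta^{|j-l|}$. Hence $p_{ii}\le CK/n$ and*
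$$\|P_Ku\|_\infty\le C\max_j|K\langle u,z_j\rangle|\le C\max_i|u_i|.$$

(ii) *On each cell, the supremum of $|f_K|$ and the total variation of $f_K$ are at most $C$. Also $\|f_K\|_n\ge c$, so that $ASE(K)\ge cK^{-2k}$.*

(iii) *As $K\to\infty$, $\|f_K+\phi_K\|_n\to0$ and $\|f_K\|_n^2\to c_g$.*

**Proof.** The B-spline basis is stable in $L_2$ and $L_\infty$ (Schumaker (1981)). By Koksma's inequality, the entries of the banded matrix $(K/n)Z^\tau Z$ differ from $K\int z_jz_l$ by $O(KD_n)=o(1)$. Its eigenvalues therefore lie in $[c,C]$. The inverse of such a banded matrix decays geometrically off the diagonal (Demko, Moss and Smith (1984)). This gives (i).

Since $P_K$ is bounded in the supremum norm, $\|b_K\|_\infty\le CK^{-k}$. Subtracting a Taylor polynomial of $g$ on each cell gives the bound on the variation.

The function $t^k-K^{-k}\mathcal B(Kt)$ belongs to $\mathcal S_K$. By Taylor's formula, $g-K^{-k}\phi_K$ is therefore within $o(K^{-k})$ of $\mathcal S_K$ on any bounded number of adjacent cells. A local quasi-interpolant gives the same conclusion on $[0,1]$. Thus $f_K=P_K\phi_K-\phi_K+o(1)$.

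For all but at most $2k-2$ indices $j$, the translates of $z_j$ by multiples of $1/K$ sum to one, so that $\int\mathcal B(Kt)z_j(t)dt=0$. For these indices $K\langle\phi_K,z_j\rangle=o(1)$, and for the others it is $O(1)$. Hence $\|P_K\phi_K\|_n^2\le CK\sum_j\langle\phi_K,z_j\rangle^2\to0$. Koksma's inequality on each cell gives $\|\phi_K\|_n^2\to c_g$, which proves (iii).

For fixed $K$, $\|b_K\|_n$ tends to the $L_2$ distance from $g$ to $\mathcal S_K$. This distance is positive by A.1(i), which completes (ii). ∎

The next lemma is a fixed-design version, simultaneous in $K$, of the uniform Bahadur representation of Cattaneo, Feng and Shigida (2024). Put $\ell=K\log n/n$ and $\eta=K^{-k}+\ell^{1/2}$.

**Lemma A.2.** *Suppose that Assumptions* A.1 *and* A.2 *hold. There is a $K_0$ such that, with probability tending to one, for all $K_0\le K\le n^\nu$,*
$$\hat g_K-g=b_K+A^{-1}P_K\Psi+R_K,\qquad\|P_K\Psi\|_\infty\le C\ell^{1/2},\qquad\|R_K\|_\infty\le C\{\eta^2+(\eta\ell)^{1/2}\}. \tag{10}$$
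*For any $\mu>0$, uniformly in $n^\mu\le K\le n^\nu$,*
$$ASE(K)=(c_gK^{-2k}+vK/n)(1+o_p(1)). \tag{11}$$

**Proof.** For $s=\sum\gamma_jz_j$ with $|\gamma|_\infty=\max|\gamma_j|\le1$, put $f=b_K+s$ and $a=|\gamma|_\infty+\eta$. We claim that, with probability tending to one,
$$|K\langle u-\Psi+Af,z_j\rangle|\le C\{(a\ell)^{1/2}+K\langle f^2,z_j\rangle\} \tag{12}$$
for all $K,j,s$ and all choices $u_i\in\partial\rho(e_i-f(t_i))$.

First fix $s$ and take $u_i=\psi(e_i-f(t_i))$. The variables $u_i-\psi(e_i)$ are bounded, with means $-Af(t_i)+O(f(t_i)^2)$ and variances $O(a)$. Only $O(n/K)$ of them contribute. Bernstein's inequality gives (12) outside an event of probability $n^{-C'}$, where $C'$ is as large as we wish.

At most $2k-1$ coefficients affect $s$ on the support of $z_j$. A union bound therefore covers all coefficients in the grid $n^{-1}\mathbb Z$. A general $s$ lies strictly between two grid splines whose coefficients are within $2/n$ of its own. Since $\partial\rho$ is monotone and $z_j\ge0$, the claim follows. Hoeffding's inequality also gives $|K\langle\Psi,z_j\rangle|\le C\ell^{1/2}$ for all $K$ and $j$.

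Let $d=\hat g_K-P_Kg$, and let $\theta>0$ be a small constant. Suppose that some coefficient of $d$ exceeds $\theta$ in modulus. Let $s$ be the positive multiple of $d$ with $|\gamma|_\infty=\theta$. By convexity, $\langle u,s\rangle\ge0$. Multiply (12) by $|\gamma_j|/K$, sum over $j$, and use $\langle b_K,s\rangle=0$. We obtain
$$A\|s\|_n^2\le C\ell^{1/2}\|s\|_n+C\theta(K^{-2k}+\|s\|_n^2).$$
For small $\theta$ this gives $\|s\|_n\le C\eta$. Hence
$$\theta^2\le CK\eta^2\le C(K^{1-2k}+n^{2\nu-1}\log n),$$
which is false for $K\ge K_0$ and large $n$.

We may thus apply (12) with $s=d$, choosing subgradients with $\langle u,z_j\rangle=0$ for all $j$. By Lemma A.1(i), the coefficients of $R_K=d-A^{-1}P_K\Psi$ are at most $C\{(a\ell)^{1/2}+a^2\}$. So $a\le C\{\eta+(a\ell)^{1/2}+a^2\}$. Since $a\le\theta+\eta$ is small, it follows that $a\le C\eta$. This proves (10).

Finally, $ASE(K)=\|b_K\|_n^2+\|A^{-1}P_K\Psi+R_K\|_n^2$. For $K\ge n^\mu$ we have $\|R_K\|_\infty\le CL_K^{3/4}\log n=o(L_K^{1/2})$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
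$$P\big(\big|n\|P_K\Psi\|_n^2-qE\psi(e_1)^2\big|>\delta q\big)\le2e^{-c\delta^2q},\qquad0<\delta<1 .$$
A union bound and Lemma A.1(iii) yield (11). ∎

**Lemma A.3.** *Let $1<\alpha<2$. Let $\xi_i$ be $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$ and centered, with $P(|\xi_i|>x)\le Cx^{-\alpha}$. Let $w_{il}$ $(l\le N)$ and $W_i$ be $\mathcal F_{i-1}$-measurable, with $|w_{il}|\le W_i$ and $EW_i^\alpha\le C$. Then*
$$E\max_{l\le N}\Big|\frac1n\sum_i\xi_iw_{il}\Big|\le C\Big(\frac{\log2N}{n}\Big)^{1-1/\alpha}.$$

**Proof.** We use the usual truncation argument. Put $T=(n/\log2N)^{1/\alpha}$, $\xi_i'=\xi_iI(W_i|\xi_i|\le T)$ and $d_{il}=w_{il}\{\xi_i'-E(\xi_i'|\mathcal F_{i-1})\}$. The tail bound gives
$$E\max_l\Big|\sum_i(\xi_iw_{il}-d_{il})\Big|\le CnT^{1-\alpha},\qquad|d_{il}|\le2T,\qquad E(d_{il}^2|\mathcal F_{i-1})\le CT^{2-\alpha}W_i^\alpha .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, each variable $\exp\{\pm\sum_id_{il}/(2T)-CT^{-\alpha}\sum_iW_i^\alpha\}$ has mean at most one. By Jensen's inequality, $E\max_l|\sum_id_{il}|\le2T\log2N+CnT^{1-\alpha}$. ∎

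For $1<\alpha<2$, put
$$r_n=(\log n/n)^{1-1/\alpha},\qquad\mu=\frac{1-1/\alpha}{2k+2},\qquad N_K=\frac1{An}\sum_{i\ne j}p_{ij}e_i\psi(e_j).$$

**Lemma A.4.** *Suppose that Assumptions* A.1 *and* A.2 *hold, and that $P(|e_1|>x)=O(x^{-\alpha})$ with $1<\alpha<2$.*

(i) *With probability tending to one, $\Delta_K\ge cn^{-2k\mu}$ for all $K<n^\mu$.*

(ii) *Uniformly in $n^\mu\le K\le n^\nu$,*
$$\Delta_K=ASE(K)-2\kappa K/n-2\langle e,b_K\rangle-2N_K+o_p(L_K+r_n^2). \tag{13}$$

(iii) *For each nonrandom $u>0$ there is a random variable $U$ with $EU\le C$, where $C$ does not depend on $u$, such that for all $K\le n^\nu$,*
$$|\langle e,b_K\rangle|\le Ur_nK^{-k},\qquad|N_K|\le Ur_n\{u+K/(nu)\}. \tag{14}$$

**Proof.** We begin with (iii). The first bound follows from Lemmas A.1(ii) and A.3. For the second, let $w_{iK}=\sum_{j<i}p_{ij}\psi(e_j)$ and
$$H_i(h)=\max\Big\{\Big|\sum_{j=m}^{i-1}\psi(e_j)\Big|:\ m\le i,\ t_i-t_m\le h\Big\}.$$
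Lemma A.1(i) and summation by parts give, for $M\le K<2M$,
$$|w_{iK}|\le C\frac Mn\sum_{d\ge0}\vartheta^dH_i\big((d+k+1)/M\big).$$
By Doob's inequality and A.1(ii), $EH_i(h)^2\le Cnh$ for $h\ge n^{-\nu}$. Hence $E\max_{M\le K<2M}w_{iK}^2\le CM/n$.

Put $W_i=\max_K|w_{iK}|/\{u+K/(nu)\}$. Summing over dyadic $M$ gives
$$EW_i^2\le C\sum_M\min\Big(\frac M{nu^2},\frac{nu^2}M\Big)\le C.$$
Lemma A.3 now bounds the part of $N_K$ with $j<i$. Reversing the order of the indices bounds the other part.

(i) The $RSS$ of the M-fit is at least that of the LS fit, so
$$\Delta_K\ge\|b_K\|_n^2-2\langle e,b_K\rangle-\|P_Ke\|_n^2 .$$
Lemmas A.1(i) and A.3 give $\|P_Ke\|_n\le K\,O_p(r_n)$ uniformly. For $K<n^\mu$ we have $K^{k+1}r_n\to0$, so the first term dominates.

(ii) Insert (10) in $\langle e,\hat g_K-g\rangle$. The diagonal part of $A^{-1}\langle e,P_K\Psi\rangle$ equals $\kappa q/n+(K/n)O_p(r_n)$, by Lemma A.3 applied to the centered variables $e_i\psi(e_i)$. The off-diagonal part is $N_K$. It remains to bound
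$$|\langle e,R_K\rangle|\le C\|R_K\|_\infty\sum_j|\langle e,z_j\rangle|.$$

The last sum is the maximum of $\langle e,\sum\pm z_j\rangle$ over $2^q$ choices of signs. Apply Lemma A.3 on each block $M\le K<2M$, where $\log 2N\le CM$, and add over the $O(\log n)$ blocks. With $x=K/n$, the sum is $O_p(\log n)x^{1-1/\alpha}$ uniformly. Therefore
$$|\langle e,R_K\rangle|\le O_p(\log^2n)\{L_Kx^{1-1/\alpha}+L_K^{1/4}x^{3/2-1/\alpha}\}.$$
The first term is $o_p(L_K)$. If $\alpha>4/3$, so is the second, because $x\le\min(L_K,n^{-1/2})$. If $\alpha\le4/3$, then
$$(1-\nu)(3/2-1/\alpha)>\tfrac12(3/2-1/\alpha)\ge\tfrac32(1-1/\alpha).$$
The second term is then $o_p(L_K^{1/4}r_n^{3/2})=o_p(L_K+r_n^2)$. ∎

The next lemma supplies the misleading record. Its proof adapts the second moment method for lower bounds in testing (Ingster and Suslina (2003)).

**Lemma A.5.** *Suppose that Assumptions* A.1, A.2 *and* A.3 *hold with $1<\alpha<2$. There is a $c_1>0$ such that, for any integers $Q=Q_n$ with $n^\mu\le Q\le n^{1/(2k+1)}$,*
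$$P\Big(\max_{Q\le K<2Q}\langle e,f_K\rangle\ge c_1r_n\Big)\to1 .$$

**Proof.** Choose an interval $I_0$ on which $g^{(k)}$ has constant nonzero sign $\varsigma$, and put
$$\chi_K(t)=\varsigma I(t\in I_0)\cos(2\pi Kt-k\pi/2).$$
We have $\mathcal B(x)=-2k!\sum_{m\ge1}(2\pi m)^{-k}\cos(2\pi mx-k\pi/2)$ for noninteger $x$. Lemma A.1(iii) and Koksma's inequality therefore give, uniformly for $K,K'\in[Q,2Q)$,
$$\langle f_K,\chi_K\rangle\to(2\pi)^{-k}\int_{I_0}|g^{(k)}|>0,\qquad|\langle\chi_K,\chi_{K'}\rangle|\le\frac C{1+|K-K'|}+CQD_n. \tag{15}$$

Let $T=(n/\log n)^{1/\alpha}$ and $\zeta(x)=\operatorname{sign}(x)I(|x|>T)$. Then
$$E\zeta(e_1)=0,\qquad nE\zeta(e_1)^2\le C\log n,\qquad E[e_1\zeta(e_1)]\ge cr_n.$$
For $0<\theta<1$, let $\mathbb P_K$ be the law with density $\Lambda_K=\prod_i\{1+\theta\chi_K(t_i)\zeta(e_i)\}$ relative to $P$. We have
$$E\Lambda_K\Lambda_{K'}\le\exp\{C\theta^2|\langle\chi_K,\chi_{K'}\rangle|\log n\}.$$
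Since $QD_n\log n\to0$, the right side is $1+o(1)$ when $|K-K'|>\log^2n$. The remaining pairs form a fraction $O(Q^{-1}\log^2n)$ of all pairs, and each contributes at most $n^{C\theta^2}$. Fix $\theta$ with $C\theta^2<\mu$. Then $\bar\Lambda=Q^{-1}\sum_K\Lambda_K$ satisfies $E(\bar\Lambda-1)^2\to0$.

Under $\mathbb P_K$ the errors are independent, and their tails are at most doubled. The mean of $\langle e,f_K\rangle$ is $\theta\langle f_K,\chi_K\rangle E[e_1\zeta(e_1)]$. By (15) it is at least $2c_1r_n$, with $c_1>0$ not depending on $Q$. By Lemma A.3 with $N=1$, the mean absolute deviation of $\langle e,f_K\rangle$ is at most $Cn^{1/\alpha-1}=o(r_n)$.

Thus the complement $F$ of the event in the lemma satisfies $\max_K\mathbb P_K(F)\to0$. It follows that
$$P(F)\le Q^{-1}\sum_K\mathbb P_K(F)+E|\bar\Lambda-1|\to0 .\qquad∎$$

For $\alpha\le1$, put $a_n=n^{1/\alpha-1}\ge1$. Under Assumption A.3, the event $\{\max|e_i|\le Tn^{1/\alpha}\}$ has probability at least $1-CT^{-\alpha}$. The errors truncated at this level are centered by symmetry. Hence, for nonrandom $w$ and any $y>0$,
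$$P(|\langle e,w\rangle|>ya_n)\le CT^{-\alpha}+CT^{2-\alpha}\|w\|_n^2/y^2. \tag{16}$$

**Lemma A.6.** *Suppose that $e_1$ is symmetric and Assumption* A.3 *holds with $\alpha\le1$. There is a $U_n=O_p(1)$ with the following property. If $[0,1]$ is a union of $m$ disjoint intervals, on each of which $\sup|h|$ and the total variation of $h$ are at most $H$, then $|\langle e,h\rangle|\le a_nU_nm^{1/3}H$.*

**Proof.** Let $\mathcal V^{3/2}$ be the supremum of $\sum_l|\sum_{i\in I_l}e_i|^{3/2}$ over families of disjoint intervals $I_l$ of indices. Summation by parts and Hölder's inequality give $n|\langle e,h\rangle|\le2Hm^{1/3}\mathcal V$.

For independent centered summands $\xi_i$, the corresponding supremum has expectation at most $C\sum E|\xi_i|^{3/2}$ (Pisier and Xu (1988)). For the errors truncated at $Tn^{1/\alpha}$, this bound is $C_Tn^{3/(2\alpha)}$. So $\mathcal V=O_p(n^{1/\alpha})$. ∎

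### A.3. Proofs of Theorems

For $\alpha>1$, all three quantities $n^{-\omega}$, $r_n^2$ and $n^{-(2-2/\alpha)\omega}$ are $o(n^{-2k\mu})$. In each minimization below, the criterion minus $V_n$ is at least $\Delta_K$, and its minimum over $K\ge n^\mu$ is $O_p$ of one of these three. Lemma A.4(i) therefore lets us restrict the minimization to $K\ge n^\mu$.

#### A.3.1. Proof of Theorem 2.1

Put $\mathcal C_K=\Delta_K+2\hat\kappa q/n$, which is minimized by $\hat K_C$.

(i) We may assume that $\alpha<2$. Take $u=n^{-k/(2k+1)}$ in (14). Then $u^2\le CL_K$, and $r_n=o(u)$ because $\alpha>\alpha^*$. Both terms in (14) are thus $o_p(L_K)$, and (13) becomes
$$\Delta_K=ASE(K)-2\kappa K/n+o_p(L_K). \tag{17}$$
By (11), $\mathcal C_K=ASE(K)(1+o_p(1))$ uniformly, which proves (i).

(ii) *Upper bound.* Take $u=Mr_n$ in (14), with $M$ large. The event $\{U\le M^{1/2}\}$ has probability at least $1-CM^{-1/2}$. On it, apart from an event of vanishing probability, (11), (13) and (14) give
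$$|\mathcal C_K-ASE(K)|\le\tfrac12ASE(K)+C_Mr_n^2,\qquad n^\mu\le K\le n^\nu.$$
Hence $ASE(\hat K_C)\le3\min_KASE(K)+4C_Mr_n^2$. This is $O_p(r_n^2)$ by (3), since $\alpha\le\alpha^*$. Also $\hat K_C\in\mathcal R_n$.

*Lower bound.* Let $Q=\lceil(\delta r_n)^{-1/k}\rceil$ for a small constant $\delta>0$. Since $r_n\ge(\log n/n)^{k/(2k+1)}$, Lemma A.5 applies and $Q/n=o(r_n^2)$. For $Q\le K<2Q$ we have
$$3^{-k}\delta r_n\le K^{-k}\le\delta r_n.$$
In this range, (14) with $u=(Q/n)^{1/2}$ gives $N_K=o_p(r_n^2)$ uniformly. By (11), (13) and Lemma A.5,
$$\min_{Q\le K<2Q}\Delta_K\le\{c_g\delta^2-2c_13^{-k}\delta+o_p(1)\}r_n^2 .$$
Fix $\delta$ small. There is then a $c_2>0$ such that, with probability tending to one, some $K_1<2Q$ satisfies $\Delta_{K_1}\le-c_2r_n^2$.

Now let $\varepsilon>0$ be small, and consider any $K$ with $ASE(K)\le\varepsilon^2r_n^2$. By Lemma A.1(ii), $K\ge2Q$. By (11), $L_K\le C\varepsilon^2r_n^2$ with probability tending to one. Taking $u=\varepsilon r_n$ in (14), we find that all such $K$ satisfy
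$$\Delta_K\ge-\{C\varepsilon^2+C\varepsilon U+o_p(1)\}r_n^2 .$$
Such a $K$ can belong to $\mathcal R_n$ only if $\Delta_K\le\Delta_{K_1}$. Markov's inequality gives
$$\limsup_nP\Big(\min_{K\in\mathcal R_n}ASE(K)\le\varepsilon^2r_n^2\Big)\le C\varepsilon,$$
and (5) follows.

(iii) Put $X_K=\langle e,f_K\rangle/a_n$. By (10), $\|\hat g_K-P_Kg\|_\infty\le C(K^{-2k}+\ell^{1/2})$, and $K^{1/3}\ell^{1/2}\to0$ uniformly. Lemma A.6 gives, uniformly in $K_0\le K\le n^\nu$,
$$|\Delta_K/a_n+2K^{-k}X_K|\le C(1+U_n)K^{1/3-2k}+o_p(1),\qquad|X_K|\le CU_nK^{1/3}. \tag{18}$$
We claim that for each $\varepsilon>0$ there is a $\delta>0$ such that, for all large $J$,
$$\liminf_nP\Big(\max_{J\le K<2J}X_K\ge\delta\Big)\ge1-\varepsilon. \tag{19}$$

By Lemma A.1(ii), $|f_K(t_i)|\ge c$ for at least $cn$ indices. For $y>0$, let $N$ be the number of these indices with $c|e_i|>yn^{1/\alpha}$. Then $N$ is binomial, with mean at least $c'y^{-\alpha}$ for large $n$.

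Given all $|e_i|$, the signs are independent and fair. The Littlewood–Offord inequality of Erdős (1945) bounds the conditional probability of $\{|X_K|\le y\}$ by $2^{-N}\binom N{[N/2]}\le(N+1)^{-1/2}$. Hence $\limsup_nP(|X_K|\le y)\le Cy^{\alpha/2}$. Choose $y$ small. By Markov's inequality, with probability at least $1-\varepsilon/2$, at least half of the $X_K$, $J\le K<2J$, exceed $y$ in modulus.

For irrational $t$, equidistribution gives $J^{-1}\sum_{J\le K<2J}\mathcal B(Kt)\to0$. By bounded convergence and Lemma A.1(iii), $\limsup_n\|J^{-1}\sum f_K\|_n\to0$ as $J\to\infty$. By (16), for large $J$ and then large $n$, we have $|J^{-1}\sum X_K|\le y/4$ with probability at least $1-\varepsilon/2$. On the two events together,
$$\max_KX_K\ge\frac1{2J}\sum_K(|X_K|+X_K)\ge y/8,$$
which proves (19).

Choose $M$ with $\limsup_nP(U_n>M)<\varepsilon$, and then choose $J$ large. By (18) and (19), outside an event of limiting probability at most $2\varepsilon$, some $K_1<2J$ satisfies
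$$\Delta_{K_1}/a_n\le-\delta(2J)^{-k}+o_p(1),$$
while every $K\ge J'$, for any fixed $J'\ge2J$, satisfies
$$\Delta_K/a_n\ge-C(1+M)J'^{\,1/3-k}-o_p(1).$$
For large $J'$, no $K\ge J'$ is then a record. So $\max\mathcal R_n=O_p(1)$, and Lemma A.1(ii) gives the bound on $ASE$. ∎

#### A.3.2. Proof of Theorem 2.2

The score (2) satisfies
$$S(K)-V_n=\Delta_K\{1+O(K/n)\}+2V_n(q/n)\{1+O(K/n)\}. \tag{20}$$

(i) The tail condition of Lemma A.4 holds for any $\alpha\in(\alpha^*,2)$, and $V_n\to_pEe_1^2$. By (11), (17) and (20),
$$S(K)-V_n=c_gK^{-2k}+\lambda vK/n+o_p(L_K).$$
Here $\lambda v=Ee_1^2+E(e_1-\psi(e_1)/A)^2>0$. It follows that
$$\hat K_S\big/\{2kc_gn/(\lambda v)\}^{1/(2k+1)}\to_p1.$$
Substitution in (11) gives (6). The right side of (6) has its unique minimum, equal to one, at $\lambda=1$.

(ii) By the stable limit theorem, $n^{1-2/\alpha}V_n\to_DG$. In particular $V_n\to_p\infty$. Put $M_K=K^{-2k}+V_nK/n$. Then $\min_KM_K\asymp_pn^{-(2-2/\alpha)\omega}$, so $r_n^2=o_p(\min_KM_K)$. Taking $u=r_n$ in (14), we obtain from (11), (13) and (20) that
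$$S(K)-V_n=c_gK^{-2k}+2V_nK/n+o_p(M_K).$$
Hence $\hat K_S/(kc_gn/V_n)^{1/(2k+1)}\to_p1$. At this value $K/n=o_p(K^{-2k})$, so (11) gives $ASE(\hat K_S)=c_g\hat K_S^{-2k}(1+o_p(1))$. This proves (7).

The LS spline has average squared error $\|b_K\|_n^2+\|P_Ke\|_n^2$. For the errors $e'$ truncated at $Tn^{1/\alpha}$, we have $E\|P_Ke'\|_n^2\le C_TKn^{2/\alpha-2}$. The last assertion follows. ∎

#### A.3.3. Consistency of (8)

By (10), $\max|\hat e_i-e_i|\le\delta_n=n^{-1/4}$ with probability tending to one. By monotonicity, the denominator of (8) then lies between the corresponding sums with $e_i$ in place of $\hat e_i$ and $h\mp\delta_n$ in place of $h$. After division by $2nh$, these sums have means $A+o(1)$ and variances $O(n^{-1}h^{-2})$.

For the numerator,
$$|\hat e_i\psi(\hat e_i)-e_i\psi(e_i)|\le C\delta_n+|e_i|\{\psi(e_i+\delta_n)-\psi(e_i-\delta_n)\}.$$
The expectation of the right side tends to zero by A.2(iii) and dominated convergence. The law of large numbers completes the proof. ∎

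#### A.3.4. Proof of Theorem 3.1

We first bound the reference fit with the knot $1/2$. Write its fitted values as $x_i^\tau\beta_0+\tilde x_i^\tau\theta$, and put $y_i=g(t_i)+e_i$. The loss is Lipschitz and satisfies $\rho(u)\ge c|u|-C$. Let $\pi_T$ be the proportion of the $|e_i|$ that exceed $T$. Separating these observations from the others, and using A.4(ii) and the Cauchy–Schwarz inequality, we get
$$\frac1n\sum_i\{\rho(y_i-\tilde x_i^\tau\theta)-\rho(y_i)\}\ge(c-C\pi_T^{1/2})\|\theta\|-C_T .$$
Taking $T$ large shows that the minimizer $\theta$ is $O_p(1)$.

Let $\tilde V$ and $\hat V$ be the mean squared residuals of the reference fit and of $(\hat\beta,\hat g)$. By (16), the inner products of $e$ with $g$ and with each coordinate of $(\tilde x_i)$ are $O_p(a_n)$. Hence $\tilde V=V_n+O_p(a_n)$. By the stable limit theorem, $\tilde V/n\asymp_pa_n^2$.

On $\{d_n\le M\}$, the function $\hat g$ consists of at most $\hat m+1$ polynomial pieces, each with supremum and total variation at most $C_M$. By Lemma A.6,
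$$\hat V\ge V_n-O_p(a_n)(\hat m+1)^{1/3}.$$
If $\hat m\ge1$, the comparison of the scores gives
$$\hat V\le\tilde V\Big(\frac{n-k-\hat m}{n-k-1}\Big)^2\le\tilde V\Big(1-\frac{\hat m-1}n\Big).$$
Combining these bounds,
$$(\hat m-1)\tilde V/n\le O_p(a_n)(\hat m+1)^{1/3}.$$
Since $a_n\ge1$, we conclude that $\hat m\,I(d_n\le M)=O_p(1)$.

Finally, for each $m$, the uniform distance $\delta_m$ from $g$ to the splines with at most $m$ knots is positive. Otherwise we could take a sequence of such splines converging to $g$, with convergent knots. Then $g$ would be a polynomial of degree less than $k$ between the limiting knots, contrary to A.4(i). For $\delta<\min(\delta_m,1)$,
$$P(d_n\le\delta)\le P(\hat m\,I(d_n\le1)>m).$$
Letting $n\to\infty$, then $\delta\downarrow0$, and then $m\to\infty$ completes the proof. ∎
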